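\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newcommand{\X}{\mathbf{X}}\newcommand{\Y}{\mathbf{Y}}\newcommand{\Z}{\mathbf{Z}}
\newcommand{\bs}{\mathbf{s}}\newcommand{\bt}{\mathbf{t}}
\newcommand{\ba}{\mathbf{a}}\newcommand{\bb}{\mathbf{b}}
\newcommand{\bv}{\mathbf{v}}\newcommand{\bw}{\mathbf{w}}
\newcommand{\R}{\mathbb{R}}\newcommand{\I}{\mathcal{I}}
\newcommand{\B}{\mathcal{B}}\newcommand{\Ob}{\mathcal{O}}

\begin{document}
\title{\textbf{Binary Expansion Testing at a Fixed Depth with Noise Variables}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The binary expansion statistics in the randomized ensemble test (BERET) of Lee, Zhang and Kosorok are known to be consistent against dependence that is visible at the chosen depth, provided that the number of random projections grows. We show that appending pure noise variables removes both restrictions. Suppose the coordinates are continuous and are standardized by the normal quantile transformation, as in the BERET. With one normal noise variable on each side, a single random projection at depth three gives a distribution-free test that is consistent against every dependent distribution. If each vector has a bounded copula density, four symmetry statistics of depth two suffice, and no three symmetry statistics do. With a suitable dependent pair of noise variables one statistic suffices, whereas without noise no finite number does. We also determine the cost of fixing the depth. Take standard normal vectors, normal noise, and a fixed bound of at least two on the joint copula density. Over alternatives whose projections reach a fixed total variation distance $\delta<1/2$ from independence at depth $D$, the smallest value of the BERET measure at any fixed depth $d\ge2$ is $\exp\{-\Theta(2^D)\}$.
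\end{abstract}

\section{Introduction}

Many nonparametric tests of independence reduce the data to a contingency table. A small table is easy to calibrate and to read, but it discards whatever happens inside its cells. In the binary expansion framework of Zhang (2019), the table is formed from the first $d$ binary digits of each rank and is summarized by symmetry statistics. Every dependence appears at some depth $d$, and the depth required varies with the distribution. Zhang, Zhao and Zhou (2021) develop this approximation further. Distribution-free tests for random vectors that are consistent against general alternatives include those of Heller and Heller (2016), Shi, Drton and Han (2022), and Deb and Sen (2023). They do not work with a table of fixed size.

Lee, Zhang and Kosorok (2019) carry the binary expansion framework to random vectors. Their binary expansion randomized ensemble test (BERET) transforms each coordinate to normality, draws $m$ random pairs of projections, and averages the squared symmetry statistics. They prove that this average is consistent, as $m$ and the sample size grow, against alternatives that some pair of projections reveals at depth $d$. Other alternatives are left to a distance correlation test in the ensemble. In their data examples they also append independent normal noise variables, in order to check that the method tolerates them.

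We ask how small the depth, the number of projections and the number of symmetry statistics can be if every alternative is to be detected without help from distance correlation. The answer depends on the noise variables. Without them, every finite set of symmetry statistics misses some dependence. With one noise variable on each side, $d=3$ and $m=1$ suffice for all distributions with continuous coordinates, in all dimensions. If each vector has a bounded copula density, the least sufficient number of symmetry statistics is exactly four. A dependent pair of noise variables brings the number down to one, with no copula condition.

There is a price for fixing the depth. For normal vectors with normal noise and a bounded joint copula density, dependence of fixed strength at depth $D$ can leave a signal as small as $\exp(-c2^D)$. We prove that the signal is never smaller than $\exp(-C2^D)$, so this order is sharp.

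Several ideas come from earlier work. Adding noise before quantization is known as dithering (Roberts, 1962; Dirksen and Mendelson, 2021). The use of analyticity to show that one random feature or projection is enough is due to Bierens (1990), Stinchcombe and White (1998), and Cuesta-Albertos, Fraiman and Ransford (2007). Jitkrittum, Szab\'o and Gretton (2017) apply it to independence testing. In those methods the feature ranges over a family already known to determine the distribution. Here the thresholds are tied to a few dyadic quantiles, and the main question is whether the resulting family determines anything.

The closest argument we know is that of Allen and Kon (2014), who recover a function from the zero sets of its Gaussian smoothings. We borrow their expansion in moments at large smoothing scales. They also exploit the algebraic nature of Hermite zeros, and they show that uniqueness can fail under polynomial tails. They observe entire zero sets, while we observe only a few prescribed quantile curves. For this reason our proof needs a transcendence property of the normal quantiles.

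Section 2 gives the positive results and the test. Section 3 gives the lower bounds and the sharp order of the signal. Section 4 lists what remains open. All proofs are in the Appendix.

\section{Proposed Method}

\subsection{The Binary Expansion Framework with Noise Variables}

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and put $z_u=\Phi^{-1}(u)$. Let $\X\in\R^p$ and $\Y\in\R^q$ have coordinates with continuous distribution functions. The normal quantile transformation replaces a coordinate $X_j$ by $\Phi^{-1}\{F_{X_j}(X_j)\}$. It preserves both dependence and independence of $\X$ and $\Y$. We call the vectors \emph{standardized} if every coordinate is $N(0,1)$. Their joint distribution is otherwise arbitrary and may be singular.

Let $\Z$ and $\Z'$ be independent copies of a noise vector in $\R^r$, independent of $(\X,\Y)$. Put $\X^+=(\X,\Z)$ and $\Y^+=(\Y,\Z')$. We consider two kinds of noise. \emph{White noise} is $N(\mathbf 0,\mathbf I_r)$ with any $r\ge1$; mutually independent continuous noise variables become white noise after standardization. \emph{Paired noise} has $r=2$ and density
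\begin{equation}\label{paired}
\varphi(x_1)\varphi(x_2)\Big\{1+\tfrac12\sin x_1\,(\cos x_2-e^{-1/2})\Big\}.
\end{equation}
Its two coordinates are also $N(0,1)$.

For unit vectors $\bs$ and $\bt$, let $U^{\bs}$ and $V^{\bt}$ be the probability integral transforms of $\bs^T\X^+$ and $\bt^T\Y^+$. Let $\dot A_k,\dot B_k\in\{-1,1\}$ be their $k$th binary digits, with $0$ recoded as $-1$. For nonzero binary vectors $\ba$ and $\bb$, put $\dot A_{\ba}=\prod_k\dot A_k^{a_k}$ and $\dot B_{\bb}=\prod_k\dot B_k^{b_k}$. The product $\dot A_{\ba}\dot B_{\bb}$ is a cross interaction, and its sum over a sample is the symmetry statistic $S_{(\ba\bb)}$. Let $C_d$ be the set of the $(2^d-1)^2$ cross interactions that use only the first $d$ digits. The BERET measure of dependence of the enlarged vectors is
\[
\B_d(\X^+,\Y^+)=\frac1{(2^d-1)^2}\sum_{\ba\bb\in C_d}\iint\mu_{\ba\bb}(\bs,\bt)^2\,d\bs\,d\bt,
\qquad \mu_{\ba\bb}(\bs,\bt)=E(\dot A_{\ba}\dot B_{\bb}),
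\]
where $d\bs$ and $d\bt$ are the uniform probability measures on the unit spheres.

A finite set $\I$ of cross interactions \emph{detects} a distribution if $\sum_{\ba\bb\in\I}\mu_{\ba\bb}(\bs,\bt)^2>0$ for almost every $(\bs,\bt)$. It \emph{misses} the distribution if this sum is zero for every $(\bs,\bt)$.

\subsection{Characterization of Independence at a Fixed Depth}

Consider the four cross interactions
\[
\I_4=\{\dot A_1\dot B_1,\ \ \dot A_1\dot A_2\dot B_1,\ \ \dot A_1\dot B_1\dot B_2,\ \ \dot A_1\dot A_2\dot B_1\dot B_2\}.
\]
They describe a linear pattern, two parabolic patterns and a circular pattern.

\begin{theorem}\label{detect}
Let $\X$ and $\Y$ be standardized and dependent.
\begin{enumerate}[\rm(i)]
\item With white noise, $C_3$ detects the distribution of $(\X,\Y)$.
\item With white noise, $\I_4$ detects it, provided that $\X$ has a bounded copula density and $\Y$ has a bounded copula density.
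\item With paired noise, the single interaction $\dot A_1\dot B_1$ detects it.
\end{enumerate}
\end{theorem}

Thus, with white noise, $\B_3(\X^+,\Y^+)=0$ if and only if $\X$ and $\Y$ are independent. The corresponding result in Section 2.3 of Lee, Zhang and Kosorok (2019) characterizes only the independence of the truncated expansions. The condition in (ii) concerns each vector separately, and it always holds when $p=q=1$.

\subsection{Testing Procedure with One Projection}

Fix a kind of noise, a set $\I$ and a level $\alpha\in(0,1)$. Given $n$ independent observations of $(\X,\Y)$, proceed as follows.

\begin{enumerate}[\hspace{24pt}(P1)]
\item[\textit{Step 1}:] Replace each coordinate by its normal score $\Phi^{-1}\{\mathrm{rank}/(n+1)\}$.
\item[\textit{Step 2}:] Append freshly generated noise vectors to both parts of each observation.
\item[\textit{Step 3}:] Draw one uniform pair $(\bs,\bt)$, and replace each of the two projections by $\mathrm{rank}/(n+1)$.
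\item[\textit{Step 4}:] Reject independence if $\xi_n=\sum_{\ba\bb\in\I}S_{(\ba\bb)}^2/n$ exceeds its $1-\alpha$ quantile under two independent uniform rankings.
\end{enumerate}

For $\I=C_3$ this is essentially Pearson's test on an $8\times8$ table. For $\I=\{\dot A_1\dot B_1\}$ it is the quadrant test.

\begin{theorem}\label{test}
Let all coordinates of $\X$ and $\Y$ have continuous distribution functions. Under independence, the distribution of $\xi_n$ depends only on $n$ and $\I$, and the test has level $\alpha$ for every $n$. In each of the three cases of Theorem \ref{detect}, its power against every fixed dependent distribution covered by that case tends to one, for almost every $(\bs,\bt)$.
\end{theorem}

\section{Lower Bounds}

\subsection{The Number of Symmetry Statistics}

The next theorem shows that the number four cannot be reduced. It also shows that the noise and the standardization are both needed in Theorem \ref{detect}(ii).

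\begin{theorem}\label{miss}
Let $p,q\ge1$.
\begin{enumerate}[\rm(i)]
\item With white noise of any dimension, every set of at most three cross interactions, of any depths, misses some dependent distribution.
\item Without noise, every finite set of cross interactions misses some dependent distribution.
\item With white noise but without standardization, $C_2$ misses some dependent distribution with $p=q=1$ and continuous marginals.
\end{enumerate}
In {\rm(i)} and {\rm(ii)} one can take $\X\sim N(\mathbf 0,\mathbf I_p)$, $\Y\sim N(\mathbf 0,\mathbf I_q)$ and a smooth joint density.
\end{theorem}

For vectors with bounded copula densities, the least number of symmetry statistics that detects every dependence is therefore infinite without noise, four with white noise, and one with paired noise. The least depth is infinite, two and one, respectively. A single standardized noise variable is white noise, so Theorem \ref{detect}(iii) uses as few noise variables as possible.

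\subsection{The Strength of the Signal}

We now measure how much fine dependence reaches a fixed depth. Fix $0<\delta<1/2$ and $M\ge2$. Let $\mathcal H_D$ be the class of distributions with the following three properties:
\begin{enumerate}[\rm(a)]
\item $\X\sim N(\mathbf 0,\mathbf I_p)$ and $\Y\sim N(\mathbf 0,\mathbf I_q)$.
\item The joint density is at most $M$ times the product of these two densities.
\item For some unit vectors $\bs_0\in\R^p$ and $\bt_0\in\R^q$, the $2^D\times2^D$ table formed by the first $D$ digits of $\Phi(\bs_0^T\X)$ and $\Phi(\bt_0^T\Y)$ has total variation distance at least $\delta$ from the uniform table.
\end{enumerate}
Property (c) is the alternative hypothesis of Lee, Zhang and Kosorok (2019) at depth $D$. Their consistency theorem requires a test of depth at least $D$. We keep the depth $d$ fixed and let $D$ grow.

\begin{theorem}\label{rate}
Use white noise and fix $d\ge2$. There are positive constants $c$, $C$ and $D_0$, depending only on $p,q,r,d,\delta$ and $M$, such that for all $D\ge D_0$,
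\[
\exp(-C2^D)\ \le\ \inf_{\mathcal H_D}\B_d(\X^+,\Y^+)\ \le\ \exp(-c2^D).
\]
The left inequality holds even if only the terms of $\I_4$ are kept in $\B_d$.
\end{theorem}

The four interactions thus separate each of these classes from independence, uniformly over the class. No larger fixed depth, and no larger fixed number of white noise variables, changes the order of the exponent.

\section{Conclusion}

Noise variables allow a binary expansion test with one projection and a fixed small table to detect every dependence. We have found the least number of symmetry statistics that this requires under bounded copula densities, and the order of the worst-case signal for normal vectors. That signal is very small, so our results do not recommend a fixed depth when fine dependence is expected.

Two limitations remain. First, we do not know whether the copula condition in Theorem \ref{detect}(ii) can be dropped. By Lemma \ref{moment} it can be dropped if $z_{3/4}$ is not a zero of any Hermite polynomial, but we cannot prove this. Without that condition we show only that the least depth under white noise is two or three. Second, Theorem \ref{rate} concerns the population measure, and its constant $C$ comes from a compactness argument and is not explicit.

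\section*{Appendix: Proofs}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

Let $\gamma$ be the standard normal measure and put $z=z_{3/4}=0.674\ldots$. Let $H_k=(-1)^k\varphi^{(k)}/\varphi$ be the Hermite polynomials. The functions $h_k=H_k/\sqrt{k!}$ form an orthonormal basis of $L^2(\gamma)$. We use three published results.

\begin{enumerate}[(F1)]
\item For all sufficiently large odd $k$, $H_k(x)/x$ is irreducible over $\mathbb Q$ (Schur, 1931). Hence $H_k(z)=0$ for only finitely many odd $k$.
\item For fixed $x$, as $k\to\infty$ (Szeg\H{o}, 1975, Section 8.22),
\[
k^{1/4}h_{k-1}(x)=(2/\pi)^{1/4}e^{x^2/4}\cos\{x\sqrt k-(k-1)\pi/2\}+O(k^{-1/2}).
\]
\item An $E$-function is a series $\sum_k a_k\zeta^k/k!$ with algebraic coefficients that solves a linear differential equation over $\overline{\mathbb Q}[\zeta]$, and for which $(a_0,\dots,a_k)$ has logarithmic height $O(k)$. Suppose a vector of $E$-functions solves a homogeneous first order linear system over $\overline{\mathbb Q}(\zeta)$, and its entries are linearly independent over $\overline{\mathbb Q}(\zeta)$. Then their values at any nonzero algebraic point that is not a pole of the system are linearly independent over $\overline{\mathbb Q}$ (Beukers, 2006, Corollary 1.4).
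\end{enumerate}

\subsection{Proof of Theorem \ref{detect}}

Write $\bs=(\bs_X,\bs_Z)$, where $\bs_Z\ne\mathbf 0$ almost surely. Put $\bv=\bs_X/\|\bs_Z\|$, and let $G$ be the distribution function of $\bs_Z^T\Z/\|\bs_Z\|$. Define $\bw$ and $\tilde G$ from $\bt$ in the same way. We condition on the directions of $\bs_Z$ and $\bt_Z$. Then $G$ and $\tilde G$ are fixed, and $(\bv,\bw)$ has a density on $\R^{p+q}$.

For white noise, $G=\Phi$. For paired noise and the direction $(\sin\vartheta,\cos\vartheta)$, rotating coordinates in (\ref{paired}) gives $G=G_\vartheta$, where
\begin{equation}\label{Gtheta}
\frac{G_\vartheta'(x)}{\varphi(x)}=1+\frac12\int\sin(x\sin\vartheta+y\cos\vartheta)\{\cos(x\cos\vartheta-y\sin\vartheta)-e^{-1/2}\}\,d\gamma(y).
\end{equation}
In both cases $G'>0$ on $\R$, $G$ is entire, and $|G(x+iy)|\le Ce^{y^2}$. In particular, every derivative of $G$ is bounded on $\R$.

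For $0<u<1$, let $y_u(\bv)$ solve $E\,G(y-\bv^T\X)=u$. Then
\begin{equation}\label{cond}
\Pr(U^{\bs}\le u\mid\X)=G\{y_u(\bv)-\bv^T\X\}.
\end{equation}
The function $\psi_{\ba}(\bv,\X)=E(\dot A_{\ba}\mid\X)$ has mean zero. It is a constant plus a finite linear combination of the functions (\ref{cond}) with dyadic $u$. Define $\tilde\psi_{\bb}(\bw,\Y)$ likewise, so that $\mu_{\ba\bb}=E(\psi_{\ba}\tilde\psi_{\bb})$.

Call a set $\mathcal A$ of indices \emph{complete} for $\X$ if every bounded $f$ with $Ef(\X)=0$ and
\begin{equation}\label{orth}
E\{f(\X)\psi_{\ba}(\bv,\X)\}=0\qquad\text{for all }\ba\in\mathcal A,\ \bv\in\R^p
\end{equation}
satisfies $f(\X)=0$ almost surely. The proof rests on three lemmas.

\begin{lemma}\label{reduce}
If a finite set $\mathcal A$ is complete for $\X$ and for $\Y$, and the two vectors are dependent, then $\sum_{\ba,\bb\in\mathcal A}\mu_{\ba\bb}^2>0$ for almost every $(\bv,\bw)$.
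\end{lemma}

\begin{proof}
All coordinates are normal, so H\"older's inequality gives $E\exp\{\kappa(\|\X\|^2+\|\Y\|^2)\}<\infty$ for some $\kappa>0$. By the growth bound on $G$ and $\tilde G$, the functions $E\,G(y-\bv^T\X)$ and $E\{G(y-\bv^T\X)\tilde G(y'-\bw^T\Y)\}$ are holomorphic near the real values of their arguments. The implicit function theorem shows that $y_u(\bv)$ is real analytic, and the same holds on the side of $\Y$. So each $\mu_{\ba\bb}$ is real analytic in $(\bv,\bw)$. It suffices to show that they do not all vanish identically.

Suppose they do. For fixed $\bb$ and $\bw$, the function $E(\tilde\psi_{\bb}\mid\X)$ is bounded, has mean zero and satisfies (\ref{orth}). It is therefore zero. It follows that, for every bounded $h$, the function $E\{h(\X)\mid\Y\}-Eh(\X)$ is orthogonal to all the $\tilde\psi_{\bb}(\bw,\Y)$. It too is zero, so $\X$ and $\Y$ are independent.
\end{proof}

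\begin{lemma}\label{moment}
Let $f(\X)$ be bounded, of mean zero, and not almost surely zero. There is a least $k\ge1$ for which the form $L_f(\bv)=E\{f(\X)(\bv^T\X)^k\}$ is not identically zero. For every $u$ and $\bv$,
\[
\lim_{\epsilon\to0}\epsilon^{-k}E\big[f(\X)G\{y_u(\epsilon\bv)-\epsilon\bv^T\X\}\big]=\frac{(-1)^k}{k!}\,G^{(k)}\{G^{-1}(u)\}\,L_f(\bv).
\]
\end{lemma}

\begin{proof}
The function $E\{f(\X)\exp(i\bv^T\X)\}$ is entire and not identically zero, so $k$ exists. Expand $G$ about $y_u(\epsilon\bv)$ to order $k$. The terms of order below $k$ have expectation zero against $f$. The remainder contributes $O(\epsilon^{k+1})$. Finally, $y_u(\epsilon\bv)\to G^{-1}(u)$.
\end{proof}

\begin{lemma}\label{trans}
At least one of $z_{5/8}$ and $z_{3/4}$ is transcendental.
\end{lemma}

\begin{proof}
Suppose that $x_1=z_{5/8}$ and $x_2=z_{3/4}$ are algebraic, and put $\lambda_j=x_j^2/2$. The function
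\[
\mathcal E(\zeta)=\int_0^1e^{\zeta u^2}\,du=\sum_{k\ge0}\frac{\zeta^k}{(2k+1)\,k!}
\]
satisfies $2\zeta\mathcal E'+\mathcal E=e^\zeta$. It is an $E$-function, since the least common multiple of $1,3,\dots,2k+1$ is $e^{O(k)}$. So the four $E$-functions $\mathcal E(\lambda_j\zeta)$ and $e^{\lambda_j\zeta}$, $j=1,2$, solve a first order system whose only finite pole is $0$.

Suppose $\sum_j\{P_j(\zeta)\mathcal E(\lambda_j\zeta)+R_j(\zeta)e^{\lambda_j\zeta}\}=0$ for polynomials $P_j,R_j$. As $\zeta\to+\infty$, integration by parts gives the asymptotic expansion
\[
e^{-\zeta}\mathcal E(\zeta)\sim\sum_{k\ge0}(2k-1)!!\,(2\zeta)^{-k-1},
\]
which diverges for every $\zeta$. Divide the relation by $e^{\lambda_2\zeta}$ and note that $\lambda_2>\lambda_1$. If $P_2\neq0$, the divergent series at $\lambda_2\zeta$ would be the expansion at infinity of the rational function $-R_2/P_2$, which is impossible. So $P_2=0$, and then $R_2=0$. The same argument gives $P_1=R_1=0$.

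By (F3) at $\zeta=-1$, the numbers $\mathcal E(-\lambda_1)$ and $\mathcal E(-\lambda_2)$ are linearly independent over $\overline{\mathbb Q}$. But $x\,\mathcal E(-x^2/2)=\sqrt{2\pi}\{\Phi(x)-1/2\}$, so $x_2\mathcal E(-\lambda_2)=2x_1\mathcal E(-\lambda_1)$. This is a contradiction.
\end{proof}

By Lemma \ref{reduce} and symmetry, it remains to prove completeness for $\X$ in each case. Suppose that a nonzero bounded $f$ with mean zero satisfies (\ref{orth}). Take $k$ and $L_f$ from Lemma \ref{moment}.

\begin{enumerate}[\rm(i)]
\item The seven variables $\dot A_{\ba}$ of depth at most three, together with the constants, span the indicators of $\{U^{\bs}\le j/8\}$. So Lemma \ref{moment} gives $\Phi^{(k)}(z_{j/8})=0$ for $j=1,\dots,7$. Then $z_{5/8}$ and $z_{3/4}$ are both zeros of $H_{k-1}$, contrary to Lemma \ref{trans}. \qed

\item Here $\mathcal A$ indexes the two variables
\[
\dot A_1=1-2I(U^{\bs}\le1/2),\qquad \dot A_1\dot A_2=1-2I(U^{\bs}\le3/4)+2I(U^{\bs}\le1/4).
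\]
Fix a coordinate $i$, with unit vector $\mathbf e_i$. Let $j\ge0$ be the least integer such that
\[
f_{\bv}(X_i)=E\{f(\X)(\bv^T\X)^j\mid X_i\}
\]
is nonzero for some $\bv\perp\mathbf e_i$, with the convention $0^0=1$. Such a $j$ exists because $f$ has a nonzero moment, and $j$th powers of linear forms span all forms of degree $j$. By the copula condition, the conditional density of the other coordinates given $X_i$ is at most a constant times the standard normal density. Hence $f_{\bv}$ is bounded. Write $f_{\bv}=\sum_lc_lh_l$.

By the choice of $j$, Taylor's formula gives, uniformly in $y$,
\[
E\{f(\X)\Phi(y-\tau X_i-\epsilon\bv^T\X)\}=\frac{(-\epsilon)^j}{j!}E\{f_{\bv}(X_i)\Phi^{(j)}(y-\tau X_i)\}+O(\epsilon^{j+1}).
\]
Also $y_u(\tau\mathbf e_i+\epsilon\bv)\to z_u\sqrt{1+\tau^2}$ as $\epsilon\to0$. Put $\rho=\tau/\sqrt{1+\tau^2}$. Gaussian integration by parts and the identity $E\Phi(y-\tau X_i)=\Phi(y/\sqrt{1+\tau^2})$ give
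\[
E\{h_l(X_i)\Phi^{(j)}(z_u\sqrt{1+\tau^2}-\tau X_i)\}=(1+\tau^2)^{-j/2}\frac{(-\rho)^l}{\sqrt{l!}}\,\Phi^{(j+l)}(z_u).
\]
Now apply (\ref{orth}) at $\tau\mathbf e_i+\epsilon\bv$, divide by $\epsilon^j$, and let $\epsilon\to0$. We obtain two power series in $\rho$ that vanish on $(-1,1)$. Therefore, for all $l$,
\[
c_l\,\Phi^{(j+l)}(0)=0,\qquad c_l\,\{\Phi^{(j+l)}(z)-\Phi^{(j+l)}(-z)\}=0.
\]
The first equation gives $c_l=0$ when $j+l$ is odd. By (F1), the second gives $c_l=0$ when $j+l$ is even and large. So $f_{\bv}$ is a bounded polynomial, that is, a constant.

This constant is nonzero for some $\bv$, so $f$ has a nonzero moment of degree $j$. On the other hand, $f$ is orthogonal to every monomial whose degree in the coordinates other than $X_i$ is below $j$. Hence $k=j$, and $L_f$ does not depend on its $i$th argument. This holds for every $i$, which is impossible for a nonzero form of degree $k\ge1$. \qed

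\item Let $x_\vartheta$ be the median of $G_\vartheta$. Lemma \ref{moment} gives $G_\vartheta^{(k)}(x_\vartheta)=0$. We show that this can happen, for some $k\ge1$, only for countably many $\vartheta$.

By (\ref{Gtheta}), $G_\vartheta(x)$ is real analytic in $(\vartheta,x)$, so $G_\vartheta^{(k)}(x_\vartheta)$ is real analytic in $\vartheta$. For odd $k$ it is nonzero at $\vartheta=0$, because $G_0=\Phi$. For even $k$, differentiate (\ref{Gtheta}) at $\vartheta=0$ and integrate in $x$. This gives $\partial_\vartheta G_\vartheta(x)|_{\vartheta=0}=-\frac12e^{-1/2}\varphi(x)(\cos x-e^{-1/2})$. Since $G_\vartheta(x_\vartheta)=1/2$, it follows that
\[
\frac{\partial}{\partial\vartheta}\,G_\vartheta(x_\vartheta+x)\Big|_{\vartheta=0}=\tfrac12e^{-1/2}\varphi(x)(1-\cos x).
\]
Substituting $x=iy$ shows that every Taylor coefficient of even order $k\ge2$ on the right is nonzero. So none of the functions $G_\vartheta^{(k)}(x_\vartheta)$ vanishes identically, and together they have countably many zeros. Completeness therefore holds for almost every direction of $\bs_Z$, and likewise of $\bt_Z$. Fubini's theorem finishes the proof. \qed
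\end{enumerate}

\subsection{Proof of Theorem \ref{test}}

Fix $(\bs,\bt)$ with nonzero noise components. The $n$ projections on each side are exchangeable and almost surely distinct. Under independence the two sides are independent. So the two rankings in Step 3 are independent and uniform, which proves the first assertion.

Now let the distribution be arbitrary. Let $\hat T_i$ be the projection along $\bs$ computed from normal scores, and let $T_i$ be the projection computed from exactly standardized coordinates. Then $\hat T_1-T_1\to0$ in probability. Since $T_1\ne T_2$ almost surely, the probability that $(\hat T_1,\hat T_2)$ and $(T_1,T_2)$ are ordered differently tends to zero. By exchangeability, the normalized ranks of $\hat T_1$ and $T_1$ differ by $o(1)$ in mean. The normalized rank of $T_1$ converges to $U_1^{\bs}$, which is almost surely not dyadic. The same holds along $\bt$.

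Hence the expected proportion of observations whose empirical and exact cross interactions differ tends to zero. By the law of large numbers, $\xi_n/n\to\sum_{\I}\mu_{\ba\bb}(\bs,\bt)^2$ in probability. Under independence the limit is zero, so the critical value is $o(n)$. Under the stated alternatives the limit is positive for almost every $(\bs,\bt)$, by Theorem \ref{detect}. \qed

\subsection{Proof of Theorem \ref{miss}}

Let $f$ and $\tilde f$ be bounded by one, with mean zero under $N(\mathbf 0,\mathbf I_p)$ and $N(\mathbf 0,\mathbf I_q)$. The density $1+f(\mathbf x)\tilde f(\mathbf y)$ with respect to $N(\mathbf 0,\mathbf I_{p+q})$ has these two marginals. It is dependent if $f$ and $\tilde f$ are nonzero. With or without noise,
\begin{equation}\label{prod}
\mu_{\ba\bb}(\bs,\bt)=E\{f(\X)\dot A_{\ba}\}\,E\{\tilde f(\Y)\dot B_{\bb}\}.
\end{equation}

\begin{enumerate}[\rm(i)]
\item The vector $\X^+$ is standard normal, and changing its sign almost surely changes every $\dot A_k$. So $\dot A_{\ba}$ is an odd or an even function of $\X^+$, according to the parity of $\sum_ka_k$. The same holds for $\dot B_{\bb}$. Three cross interactions leave one of the four pairs of parities unused. Choose $f$ and $\tilde f$ with these parities, applying $\sin x$ or $(\cos x-e^{-1/2})/2$ to the first coordinate. For each of the three interactions, one factor in (\ref{prod}) vanishes. \qed

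\item Suppose the set lies in $C_d$. Choose a nonzero smooth radial $f$ with compact support and $|f|\le1$, such that $Ef(\X)=0$ and $E\{f(\X)I(X_1\le z_{j/2^d})\}=0$ for $0<j<2^d$. This is possible because there are only finitely many linear conditions. By rotation invariance, the first factor in (\ref{prod}) vanishes for every $\bs$. Take $\tilde f(\mathbf y)=\sin y_1$. \qed

\item For $\nu\ge2$ put $\Psi_\nu(x)=\int_0^\infty y^{\nu-1}\sin(xy)e^{-y^2/2}\,dy$. For even integers $\nu$ this equals $(-1)^{\nu/2-1}\pi H_{\nu-1}(x)\varphi(x)$. By (F2), $\Psi_\nu(z)$ is then a positive multiple of $\sin(z\sqrt\nu)+o(1)$, so it takes both signs. By continuity there is a real $\nu$ with $\Psi_\nu(z)=0$. As $\Psi_\nu$ is odd, it also vanishes at $0$ and $-z$.

The function $\Psi_\nu$ tends to zero at infinity. Its derivative is even and has constant sign for large $|x|$. Indeed, it is a polynomial times $\varphi$ if $\nu$ is an even integer, and otherwise it is asymptotic to $-\Gamma(\nu+1)\sin(\pi\nu/2)|x|^{-\nu-1}$. So $\Phi+\epsilon\Psi_\nu$ is a distribution function for some $\epsilon\ne0$.

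Let $Y\sim N(0,1)$, and give $X$ the conditional distribution function $\Phi+\epsilon I(Y>0)\Psi_\nu$. A Gaussian convolution and a change of variable show that $\bs^T\X^+$ has conditional distribution function $\Phi+\epsilon I(Y>0)|s_1|^\nu\Psi_\nu$. Its values at $-z$, $0$ and $z$ are $1/4$, $1/2$ and $3/4$, whatever $Y$ is. Hence $(\dot A_1,\dot A_2)$ is independent of $\Y^+$. \qed
\end{enumerate}

\subsection{Proof of Theorem \ref{rate}}

We first prove a stability inequality in one variable. Write $\|\cdot\|$ for the norm of $L^2(\gamma)$ or of $L^2(\gamma\otimes\gamma)$, and put
\[
\|f\|_*^2=\frac1\pi\int\frac{f(x)^2}{1+x^2}\,dx.
\]
Then $\|(1+|x|)f\|\le C\|f\|_*$ and $\|f\|_*\le\sup|f|$. A nonconstant polynomial has $\|f\|_*=\infty$. Let $Q_N$ be the orthogonal projection onto the span of $h_0,\dots,h_N$. Up to the end of Lemma \ref{stable}, $c$ and $C$ denote absolute constants.

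For a standard normal projection $x$, the variable $\dot A_1+\dot A_1\dot A_2$ equals $W(x)=\mathrm{sign}(x)+\mathrm{sign}(|x|-z)$. Since $\int_x^\infty h_k\,d\gamma=h_{k-1}(x)\varphi(x)/\sqrt k$, its Hermite coefficients are $W_0=0$ and
\[
W_k=\frac{2\varphi(0)h_{k-1}(0)}{\sqrt k}\quad(k\text{ odd}),\qquad W_k=\frac{4\varphi(z)h_{k-1}(z)}{\sqrt k}\quad(k\ge2\text{ even}).
\]
Put $\theta_k=k^{3/4}W_k$. By (F2), $|\theta_k|\le C$ and $|\theta_k+\theta_{k-2}|\le Ck^{-1/2}$. Moreover,
\begin{equation}\label{theta}
|\theta_k|\ge c-Ck^{-1/2}\quad(k\text{ odd}),\qquad|\theta_k|\ge c|\sin(z\sqrt k)|-Ck^{-1/2}\quad(k\text{ even}).
\end{equation}

For $f=\sum_kc_kh_k$ put $\beta_k=\theta_kc_k$, with $\beta_k=0$ for $k\le0$. The coefficient of $h_{k-1}$ in $xf$ is $\sqrt k\,c_k+\sqrt{k-1}\,c_{k-2}$. Also $\beta_k-\beta_{k-2}=\theta_k(c_k+c_{k-2})-(\theta_k+\theta_{k-2})c_{k-2}$ for $k\ge2$. Hence
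\begin{equation}\label{slow}
\sum_{k\ge2}k(c_k+c_{k-2})^2\le C\|f\|_*^2,\qquad\sum_{k\ge1}k(\beta_k-\beta_{k-2})^2\le C\|f\|_*^2.
\end{equation}

Define $\Ob:L^2(\gamma)\to L^2(-1,1)$ by $\Ob f(\rho)=\sum_kW_kc_k\rho^k$. It is bounded, since $\sum_k|W_kc_k|\le2\|f\|$. Let $\Pi_L$ be the spectral projection of $\Ob^*\Ob$ for the interval $[e^{-L},\infty)$. Then $\|\Pi_Lf\|$ is nondecreasing in $L$, and
\begin{equation}\label{spec}
\Pi_L\le e^L\,\Ob^*\Ob,\qquad\|\Ob(f-\Pi_Lf)\|_{L^2(-1,1)}^2\le e^{-L}\|f\|^2.
\end{equation}

\begin{lemma}\label{recover}
For every $R\ge2$ there is a constant $C_R$ such that, for all $N\ge1$ and all $f$ with $\|f\|_*<\infty$,
\[
\sum_{k\le N}\beta_k^2\le CR^{-1}\|f\|_*^2+C\|\Pi_{C_R\sqrt N}f\|^2.
\]
\end{lemma}

\begin{proof}
Put $b=\Ob f$ and $F(\zeta)=\zeta b'(\zeta)+\zeta^2b''(\zeta)=\sum_kk^{5/4}\beta_k\zeta^k$. Write $\zeta=e^{-\sigma+i\phi}$ with $\sigma>0$ and $|\phi|\le\pi$, and let $d\lambda=\sigma^{3/2}\,d\sigma\,d\phi$. Parseval's identity gives
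\begin{equation}\label{area}
\int|F|^2d\lambda\le C\sum_k\beta_k^2\le C\|f\|^2,\qquad\sum_{k\le N}\beta_k^2\le C\int_{\sigma\ge1/N}|F|^2d\lambda.
\end{equation}
We split the last integral according to whether $\sin^2\phi>R\sigma$.

Since $|1-\zeta^2|\ge|\sin\phi|$, Parseval's identity and (\ref{slow}) give
\begin{align}
\int_{\sin^2\phi>R\sigma}|F|^2d\lambda&\le\frac1R\iint|(1-\zeta^2)F|^2\sigma^{1/2}\,d\sigma\,d\phi\nonumber\\
&\le\frac CR\sum_{k\ge1}\big\{k(\beta_k-\beta_{k-2})^2+k^{-1}\beta_{k-2}^2\big\}\le\frac CR\|f\|_*^2.\label{outer}
\end{align}

Let $\Omega=\{\sigma\ge1/N,\ 0<\sin^2\phi\le R\sigma\}$ and $T(f)^2=\int_\Omega|F|^2d\lambda$. Then $T$ is a seminorm on $L^2(\gamma)$ with $T(f)\le C\|f\|$. We estimate it for an arbitrary $f\in L^2(\gamma)$.

Fix $\zeta\in\Omega$. Cut the disc of radius $e^{-\sigma/2}$ about $0$ along its real diameter, and take the half that contains $\zeta$. The harmonic measure of the diameter, seen from $\zeta$, is
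\[
\omega=\frac2\pi\arctan\frac{\sinh(\sigma/2)}{|\sin\phi|}\ge\frac1{4\sqrt{RN}}.
\]
Multiply $|F|^2$ by $R^{-1}$ on the arc and by $R^{(1-\omega)/\omega}$ on the diameter. This leaves the average of $\log|F|^2$ under harmonic measure unchanged. On the arc, harmonic measure is dominated by that of the full disc. So subharmonicity of $\log|F|^2$ and Jensen's inequality give
\[
|F(\zeta)|^2\le R^{-1}\mathcal P(\zeta)+R^{4\sqrt{RN}}e^{-\sigma}\Lambda^2,\qquad\Lambda=\sup_{|\rho|\le e^{-1/(2N)}}\{|b'(\rho)|+|b''(\rho)|\}.
\]
Here $\rho$ is real, and $\mathcal P(\zeta)$ is the Poisson average of $|F|^2$ over the circle of radius $e^{-\sigma/2}$. For fixed $\sigma$ we have $\int\mathcal P\,d\phi=\int|F(e^{-\sigma/2+i\phi})|^2d\phi$. So (\ref{area}) yields
\[
T(f)^2\le CR^{-1}\|f\|^2+CR^{4\sqrt{RN}}\Lambda^2.
\]

On the interval that defines $\Lambda$ we have $|b'''|\le CN^3\|f\|$. Comparing $b$ with its quadratic Taylor polynomial on subintervals of length $u\le1$ gives
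\[
\Lambda\le C\big(uN^3\|f\|+u^{-5/2}\|b\|_{L^2(-1,1)}\big).
\]
Take $u=N^{-3}R^{-1/2-2\sqrt{RN}}$. Then, for some constant $C_R'$,
\[
T(f)^2\le CR^{-1}\|f\|^2+e^{C_R'\sqrt N}\|\Ob f\|_{L^2(-1,1)}^2.
\]
Apply this to $f-\Pi_Lf$ with $L=(C_R'+\log R)\sqrt N$. By (\ref{spec}), $T(f-\Pi_Lf)^2\le CR^{-1}\|f\|^2$. Hence $T(f)^2\le CR^{-1}\|f\|^2+C\|\Pi_Lf\|^2$. Together with (\ref{area}) and (\ref{outer}), this proves the lemma.
\end{proof}

The factors $\theta_k$ can be very small, and we cannot exclude that some of them vanish. The next lemma passes from $\beta_k$ to $c_k$ nevertheless.

\begin{lemma}\label{stable}
For every $\eta>0$ there is a constant $A$ such that, for all $N\ge1$ and all $f$ with $\|f\|_*<\infty$ and $\int f\,d\gamma=0$,
\[
\|Q_Nf\|^2\le\eta\|f\|_*^2+A\|\Pi_{A\sqrt N}f\|^2.
\]
\end{lemma}

\begin{proof}
Fix $0<\kappa\le1/10$. Call $k$ bad if it is even and $|\sin(z\sqrt k)|<\kappa$, and good otherwise. For bad $k$ put $k'=k+2\lceil6\kappa\sqrt k\rceil$. The map $k\mapsto k'$ is injective, and $z\sqrt{k'}-z\sqrt k\to6z\kappa\in(4\kappa,5\kappa)$. So we can choose $k_0\ge\kappa^{-2}$ such that $k'$ is good and $k'\le2k$ for every bad $k\ge k_0$. By (\ref{theta}) we may also assume that $|\theta_k|\ge c\kappa$ for every good $k\ge k_0$.

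For bad $k\ge k_0$, the triangle and Cauchy--Schwarz inequalities give
\[
c_k^2\le2c_{k'}^2+C\kappa\sqrt k\sum_{k<j\le k'}(c_j+c_{j-2})^2.
\]
Each $j$ occurs here for at most $C\kappa\sqrt j$ values of $k$. Summing and using (\ref{slow}), we obtain
\begin{equation}\label{high}
\sum_{k_0\le k\le N}c_k^2\le C\kappa^2\|f\|_*^2+C\kappa^{-2}\sum_{k\le2N}\beta_k^2.
\end{equation}

For the remaining indices, we claim that there is a constant $A_0$ such that
\begin{equation}\label{low}
\sum_{k<k_0}c_k^2\le\kappa^2\|f\|_*^2+A_0\sum_{k\le A_0}\beta_k^2
\end{equation}
for all $f$ with mean zero. Otherwise there are mean zero functions $f_1,f_2,\dots$ such that $f_j$ has $\sum_{k<k_0}c_k^2=1$, $\|f_j\|_*\le1/\kappa$ and $\sum_{k\le j}\beta_k^2\le1/j$. A subsequence converges weakly for the norm $\|\cdot\|_*$, and each Hermite coefficient is a continuous linear functional for this norm. The limit is nonzero, has mean zero, and has $\theta_kc_k=0$ for all $k$. By (F1) only finitely many $\theta_k$ vanish. So the limit is a nonconstant polynomial with finite norm $\|\cdot\|_*$, which is impossible.

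Add (\ref{high}) and (\ref{low}), with $\kappa$ so small that the total coefficient of $\|f\|_*^2$ is at most $\eta/2$. Then apply Lemma \ref{recover} with $\max(2,A_0)N$ in place of $N$ and with $R$ sufficiently large.
\end{proof}

We now prove the two inequalities of the theorem. Put $K=2^D$. From here on, constants may depend on $p,q,r,d,\delta$ and $M$.

\medskip\noindent\textit{The left inequality.}
Take a distribution in $\mathcal H_D$. The pair $(\bs_0^T\X,\bt_0^T\Y)$ has a density $1+g$ with respect to $\gamma\otimes\gamma$. Here $|g|\le M$, and $g$ has mean zero in each variable. By (c), there is a function $\chi$ with values $\pm1$, constant on the cells of the $K\times K$ table, such that $\langle g,\chi\rangle\ge2\delta$.

Let $\ell(x)=\min[1,\kappa^{-1}\mathrm{dist}\{K\Phi(x),\mathbb Z\}]$ and $\tilde\chi(x,y)=\chi(x,y)\ell(x)\ell(y)$. Then $\|\chi-\tilde\chi\|\le2\sqrt\kappa$, and $\tilde\chi$ is Lipschitz with $|\nabla\tilde\chi|\le K/\kappa$. Its Hermite coefficients therefore satisfy $\sum_{k,l}(k+l)\tilde\chi_{kl}^2\le K^2/\kappa^2$. It follows that
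\[
2\delta\le\|(Q_N\otimes Q_N)g\|+M\Big(2\sqrt\kappa+\frac K{\kappa\sqrt N}\Big).
\]
Choosing $\kappa$ small and then $N=C_1K^2$ with $C_1$ large, we obtain $\|(Q_N\otimes Q_N)g\|\ge\delta$.

Lemma \ref{stable} extends to functions with values in $L^2(\gamma)$, by summing over an orthonormal basis. Let $A$ be its constant for $\eta=\delta^2/(4M^2)$, and let $A'$ be its constant for $\eta/A$. Put $\Pi=\Pi_{A\sqrt N}$ and $\Pi'=\Pi_{A'\sqrt N}$. Apply the lemma in the first variable to $(I\otimes Q_N)g$, and then in the second variable to $(\Pi\otimes I)g$. In both cases the values of the function have norm at most $M$ in $L^2(\gamma)$. Thus
\[
\delta^2\le\eta M^2+A\|(\Pi\otimes Q_N)g\|^2\le2\eta M^2+AA'\|(\Pi\otimes\Pi')g\|^2.
\]
By (\ref{spec}), $\Pi\otimes\Pi'\le e^{(A+A')\sqrt N}\,\Ob^*\Ob\otimes\Ob^*\Ob$. Hence $(\Ob\otimes\Ob)g$ has norm at least $e^{-CK}$ in $L^2\{(-1,1)^2\}$.

Let $\bs$ and $\bt$ be the unit vectors with
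\[
\bs^T\X^+=\rho\,\bs_0^T\X+(1-\rho^2)^{1/2}Z_1,\qquad\bt^T\Y^+=\rho'\,\bt_0^T\Y+(1-\rho'^2)^{1/2}Z_1'.
\]
Mehler's formula gives $E\{W(\bs^T\X^+)\mid\X\}=\sum_kW_k\rho^kh_k(\bs_0^T\X)$. Therefore
\[
\{(\Ob\otimes\Ob)g\}(\rho,\rho')=\sum_{\ba\bb\in\I_4}\mu_{\ba\bb}(\bs,\bt).
\]
So $|\mu_{\ba\bb}(\bs,\bt)|\ge\epsilon=e^{-CK}/8$ for some $\ba\bb\in\I_4$ and some $(\bs,\bt)$.

For unit vectors $\bs,\bs'$ and any $u>0$, a given threshold separates $\bs^T\X^+$ from $\bs'^T\X^+$ with probability at most $u+\|\bs-\bs'\|/u$. So $\mu_{\ba\bb}$ is H\"older continuous of order $1/2$, with an absolute constant. Its modulus thus stays above $\epsilon/2$ on a product of spherical caps of radius $c\epsilon^2$. The contribution of this set to $\B_d$ is at least a constant times a fixed power of $\epsilon$. This proves the left inequality.

\medskip\noindent\textit{The right inequality.}
Choose $0<\kappa<1/2$ with $(1-2\kappa)^2\ge2\delta$. A cell of depth $D$ is an interval between consecutive points $z_{j/2^D}$. The set of thresholds $\mathcal T=\{z_{j/2^d}:0<j<2^d\}$ is symmetric about zero. Choose a compact finite union $J$ of cells, with $\gamma(J)\ge1-\kappa$, whose distance from $\mathcal T$ is some $4a>0$. Subdivide $J$ into cells $J_1,\dots,J_L$ of a common depth, each of length at most $a$. None of these choices depends on $D$.

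The functions
\[
\Psi_{\rho,y}(x)=\Phi\Big(\frac{y-\rho x}{\sqrt{1-\rho^2}}\Big),\qquad|\rho|<1,\ y\in\mathcal T,
\]
are uniformly bounded for complex $x$ within distance $a$ of $J$. Indeed, for $|\rho|$ near one the numerator has real part at least $2a$ and imaginary part at most $a$ in modulus, and $\Phi$ is bounded on $\{\zeta:|\mathrm{Im}\,\zeta|\le|\mathrm{Re}\,\zeta|/2\}$. For the other $\rho$ the argument stays in a bounded set. By Cauchy's estimates, on each $J_i$ every $\Psi_{\rho,y}$ is within $C2^{-k}$ of a polynomial of degree below $k$.

Let $D$ be large and put $k=\lfloor\kappa K/L\rfloor\ge1$. Consider the functions $f$ that vanish outside $J$, are constant on the cells of depth $D$, and satisfy
\[
|f|\le1,\qquad\int_{J_i}x^jf\,d\gamma=0\quad(1\le i\le L,\ 0\le j<k).
\]
They form a nonempty polytope with $Lk$ equality constraints. A vertex $f$ of it has $|f|=1$ on all but at most $Lk$ of the cells of depth $D$ in $J$. So $\int|f|\,d\gamma\ge1-2\kappa$ and $\int f\,d\gamma=0$. Also $|\int f\Psi_{\rho,y}\,d\gamma|\le C2^{-k}$ for all $\rho$ and $y$.

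Give $(\X,\Y)$ the density $1+f(x_1)f(y_1)$ with respect to $N(\mathbf 0,\mathbf I_{p+q})$. The table of $(X_1,Y_1)$ at depth $D$ has total variation distance $\frac12(\int|f|\,d\gamma)^2\ge\delta$ from uniform, so this distribution lies in $\mathcal H_D$. For $|s_1|<1$ we have $\Pr(\bs^T\X^+\le y\mid X_1)=\Psi_{s_1,y}(X_1)$. Hence, for $\ba\bb\in C_d$ and almost every $(\bs,\bt)$, both factors in (\ref{prod}) are at most $C2^{-k}$ in modulus. Therefore $\B_d(\X^+,\Y^+)\le C2^{-4k}\le e^{-cK}$ for all large $D$. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Allen, B. and Kon, M. (2014). The Marr conjecture and uniqueness of wavelet transforms. arXiv:1401.0542.

Beukers, F. (2006). A refined version of the Siegel--Shidlovskii theorem. \textit{Annals of Mathematics} 163, 369--379.

Bierens, H. J. (1990). A consistent conditional moment test of functional form. \textit{Econometrica} 58, 1443--1458.

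Cuesta-Albertos, J. A., Fraiman, R. and Ransford, T. (2007). A sharp form of the Cram\'er--Wold theorem. \textit{Journal of Theoretical Probability} 20, 201--209.

Deb, N. and Sen, B. (2023). Multivariate rank-based distribution-free nonparametric testing using measure transportation. \textit{Journal of the American Statistical Association} 118, 192--207.

Dirksen, S. and Mendelson, S. (2021). Non-Gaussian hyperplane tessellations and robust one-bit compressed sensing. \textit{Journal of the European Mathematical Society} 23, 2913--2947.

Heller, R. and Heller, Y. (2016). Multivariate tests of association based on univariate tests. \textit{Advances in Neural Information Processing Systems} 29.

Jitkrittum, W., Szab\'o, Z. and Gretton, A. (2017). An adaptive test of independence with analytic kernel embeddings. \textit{Proceedings of the 34th International Conference on Machine Learning}.

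Lee, D., Zhang, K. and Kosorok, M. R. (2019). The binary expansion randomized ensemble test. arXiv:1912.03662.

Roberts, L. G. (1962). Picture coding using pseudo-random noise. \textit{IRE Transactions on Information Theory} 8, 145--154.

Schur, I. (1931). Affektlose Gleichungen in der Theorie der Laguerreschen und Hermiteschen Polynome. \textit{Journal f\"ur die reine und angewandte Mathematik} 165, 52--58.

Shi, H., Drton, M. and Han, F. (2022). Distribution-free consistent independence tests via center-outward ranks and signs. \textit{Journal of the American Statistical Association} 117, 395--410.

Stinchcombe, M. B. and White, H. (1998). Consistent specification testing with nuisance parameters present only under the alternative. \textit{Econometric Theory} 14, 295--325.

Szeg\H{o}, G. (1975). \textit{Orthogonal Polynomials}, 4th ed. American Mathematical Society.

Zhang, K. (2019). BET on independence. \textit{Journal of the American Statistical Association} 114, 1620--1637.

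Zhang, K., Zhao, Z. and Zhou, W. (2021). BEAUTY powered BEAST. arXiv:2103.00674.

\endgroup
\end{document}
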